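\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{titlesec}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\titleformat{\section}{\centering\large\bfseries\scshape}{\thesection}{1em}{}
\titleformat{\subsection}{\centering\bfseries\scshape}{\thesubsection}{1em}{}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Dfin}{\Delta^{\mathrm{fin}}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{\bfseries\scshape Admissible shrinkage estimation of the Gini--Simpson index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under symmetric Dirichlet and Poisson--Dirichlet priors, the posterior mean of the Gini--Simpson index shrinks the unbiased estimator toward a guess $\mu$, with a weight governed by a strength parameter $\theta$. The same formula can be used with any guess and any strength. We determine which choices remain admissible under squared error as the sample grows. When the number of species is unbounded, the estimator is admissible at every sample size if $\mu\ge\theta/(\theta+1)$, and inadmissible at every large sample size otherwise. The Dirichlet process therefore lies exactly on the boundary of admissibility. When there are at most $k$ species, only the symmetric Dirichlet estimators built on that same $k$, and their limit at $\theta=0$, remain admissible. The negative results are proved by constructing dominating estimators from polynomial solutions of a differential inequality.

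\vspace{10pt}
\noindent\textbf{\textsc{Keywords:}} Gini--Simpson index, Admissibility, Poisson--Dirichlet process, Linear shrinkage
\end{abstract}

\section{Introduction}

A population with species frequencies $p=(p_1,p_2,\dots)$ has Gini--Simpson index $S=1-\sum_i p_i^2$. If a sample of size $n\ge2$ contains $n_i$ individuals of species $i$, the unbiased estimator of \citet{Sim49} is
\[
\hat S_n=1-\sum_i\frac{n_i(n_i-1)}{n(n-1)}.
\]
Posterior moments of $S$ under Gibbs-type priors were obtained by \citet{Cer12}. Recently, \citet{BCO26} showed that the posterior mean has one common form under the symmetric Dirichlet (SD), dynamic Dirichlet (DD), Dirichlet process (DP) and Poisson--Dirichlet (PD) priors, namely
\begin{equation}\label{eq:convex}
q_n\hat S_n+(1-q_n)\mu,\qquad q_n=\frac{n(n-1)}{(\theta+n)(\theta+n+1)}.
\end{equation}
Here $\mu$ is the prior mean of the index and $\theta$ is the total strength of the prior.

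A practitioner can apply \eqref{eq:convex} with any $\mu\in[0,1]$ and $\theta\ge-1$, without specifying a prior. The priors above cover only part of this range. For a given $\theta>0$, the PD priors give $\theta/(\theta+1)\le\mu<1$, and the Dirichlet priors add a discrete sequence of smaller values. We ask whether this matters from a frequentist point of view: \emph{for which guesses and strengths is \eqref{eq:convex} admissible?}

For a binomial proportion, every convex combination of the unbiased estimator and a guess is admissible. The study of such linear estimators in one-parameter exponential families goes back to \citet{Kar58}. Less is known for a quadratic functional such as $S$. The stepwise Bayes construction of \citet{MGV85} covers the case $\theta=\mu=0$. With two species, $S$ is twice the variance of a Bernoulli variable, and \citet{BCF92} proved that its maximum likelihood estimator is admissible exactly when $n\le5$. These are the closest results we know. Neither classifies the family \eqref{eq:convex}, and the latter concerns a one-dimensional parameter.

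The main difficulty is in proving inadmissibility. At a given sample size, an estimator may be Bayes, or a limit of Bayes rules, for priors that depend on $n$ and are unrelated to the Dirichlet families. All of these must be excluded, on a parameter space that may be infinite-dimensional. Moreover, some of the estimators that we show to be inadmissible are proper Bayes rules. Our contributions are the following.
\begin{itemize}
\item[(a)] With at most $k$ species, \eqref{eq:convex} is admissible for arbitrarily large $n$ exactly when $\theta\ge0$ and $\mu=(1-1/k)\,\theta/(\theta+1)$.
\item[(b)] With no bound on the number of species, it is admissible for arbitrarily large $n$ exactly when $(\theta+1)\mu\ge\theta$, that is, when it is a PD posterior mean or a limit of such means. This is the main result.
\item[(c)] In both settings, the estimators so identified are admissible for every $n$ and among all estimators, including those that use the species labels.
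\end{itemize}

Section~\ref{sec:set} fixes the notation. Section~\ref{sec:main} states the results and compares their consequences for the different priors, and Section~\ref{sec:disc} discusses their scope. All proofs are in the appendix.

\section{Linear shrinkage estimators}\label{sec:set}

\subsection{Estimators and prior models}

Writing $\mu=(\theta+\sigma)/(\theta+1)$ turns \eqref{eq:convex} into
\begin{equation}\label{eq:T}
T_n^{\sigma,\theta}=1-\frac{\sum_i n_i(n_i-1)+(1-\sigma)(\theta+2n)}{(\theta+n)(\theta+n+1)},\qquad \sigma\le1,\quad\theta\ge-\sigma.
\end{equation}
This range of $(\sigma,\theta)$ is assumed throughout. It corresponds to $q_n\in(0,1]$ and $\mu\in[0,1]$, and its corner $(1,-1)$ gives $\hat S_n$.

We use two facts from \citet[Sections 4.1 and 4.3]{BCO26}. First, for $\theta>0$, the posterior mean of $S$ under the prior $\mathrm{Dir}(\theta/k,\dots,\theta/k)$ on $k$ species is $T_n^{-\theta/k,\theta}$. This prior is their DD model with parameter $\theta$, or their SD model with parameter $\theta/k$. Second, for $0\le\sigma<1$ and $\theta>-\sigma$, the posterior mean under the PD prior with discount $\sigma$ and strength $\theta$ is $T_n^{\sigma,\theta}$. Under this prior every partition of the sample has positive probability \citep[Chapter 3]{Pit06}, and $\sigma=0$ is the DP.

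\subsection{Risk and admissibility}

Species are labelled by the positive integers. Let $\Delta^\infty$ be the set of all probability vectors, $\Dfin$ the subset of those with finite support, and $\Delta^{k-1}$ the subset of those supported in $\{1,\dots,k\}$. The observations $X_1,\dots,X_n$ are i.i.d.\ from $p$, and an estimator $T$ has risk
\[
R(p,T)=\E_p\big[(T-S)^2\big].
\]
It is inadmissible on a set of populations if another estimator dominates it there, that is, has risk nowhere larger and somewhere smaller. We call an estimator \emph{symmetric} if it depends only on the multiset of positive counts $n_i$. The estimators \eqref{eq:T} are symmetric, but their competitors need not be.

\section{Admissibility for the Gini--Simpson index}\label{sec:main}

\subsection{Admissibility with a bounded number of species}

When an upper bound $k$ on the richness is known, the answer depends on the single quantity $\theta+k\sigma$.

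\begin{proposition}\label{prop:finite}
Let $k\ge2$.
\begin{itemize}
\item[(i)] If $\theta+k\sigma=0$, then $T_n^{\sigma,\theta}$ is admissible on $\Delta^{k-1}$ for every $n\ge2$.
\item[(ii)] For every $B\ge1$ there is a constant $C_B$ with the following property. If $|\sigma|,|\theta|\le B$ and $|\theta+k\sigma|\ge1/B$, then $T_n^{\sigma,\theta}$ is inadmissible on $\Delta^{k-1}$ for every $n\ge C_Bk^2$.
\end{itemize}
\end{proposition}

Thus, once the strength has been chosen, there is no freedom left in the guess. Any other value of $\mu$, larger or smaller, eventually gives a dominated estimator.

\subsection{Admissibility with an unbounded number of species}

Without a bound on the richness, the answer depends only on the sign of $\sigma$. It makes no difference whether populations with infinitely many species are allowed.

\begin{proposition}\label{prop:infinite}
Let the set of populations be $\Dfin$ or $\Delta^\infty$.
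\begin{itemize}
\item[(i)] If $\sigma\ge0$, then $T_n^{\sigma,\theta}$ is admissible for every $n\ge2$.
\item[(ii)] If $\sigma<0$, then $T_n^{\sigma,\theta}$ is inadmissible for all large $n$. More precisely, fix an integer $j\ge2$ with $\theta+j\sigma<0$. For all large $n$ there is a symmetric estimator whose risk is nowhere larger, and is strictly smaller at every population with at least $j$ species. It differs from $T_n^{\sigma,\theta}$ only on samples in which at least $j$ species are each observed at least $n^{2/3}$ times.
\end{itemize}
\end{proposition}

The improvement in (ii) is not a truncation to the range of the index, since $T_n^{\sigma,\theta}$ already takes values in $[0,1]$. The quantity $\theta+j\sigma$ is familiar as the weight that the PD prediction rule gives to a new species after $j$ species have been seen. In the proof it arises from the risk alone, as the leading coefficient in identity \eqref{eq:key}.

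\subsection{Comparing different prior specifications}

Since $\sigma=(\theta+1)\mu-\theta$, the two propositions translate directly into statements on the guess and on the priors.

\begin{corollary}
The following statements hold.
\begin{itemize}
\item[(i)] For $\theta>-1$, the estimator \eqref{eq:convex} is admissible on $\Delta^\infty$ for infinitely many $n$ if and only if $\mu\ge\theta/(\theta+1)$. In that case it is admissible for all $n\ge2$.
\item[(ii)] The SD and DD estimators built on $k\ge2$ species are admissible on $\Delta^{k-1}$. For large $n$ they are inadmissible as soon as one more species is allowed.
\item[(iii)] The DP and PD estimators, and $\hat S_n$, are admissible on $\Delta^\infty$. For each $k\ge2$ they are inadmissible on $\Delta^{k-1}$ for large $n$.
\item[(iv)] The only pair $(\sigma,\theta)$ that gives admissibility for infinitely many $n$ under two different bounds on the richness, one of which may be infinite, is $(0,0)$. The corresponding estimator is $\frac{n-1}{n+1}\hat S_n$.
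\end{itemize}
\end{corollary}

The threshold $\theta/(\theta+1)$ is the prior mean of the index under the DP. \citet{BCO26} found that the DP minimizes the prior variance of $S$ among PD priors with a given mean. Point (i) gives it a second extremal property, which does not refer to any class of priors: for a given strength $\theta>0$, it shrinks toward the lowest diversity compatible with admissibility in large samples.

\section{Discussion}\label{sec:disc}

Within the family \eqref{eq:convex}, admissibility in large samples selects the symmetric Dirichlet estimators when the richness is bounded and the Poisson--Dirichlet estimators when it is not, together with their limits. The parameter ranges of these priors are thus recovered from a purely frequentist requirement.

The restriction to large $n$ in Proposition~\ref{prop:infinite}(ii) cannot be dropped. For $n=2$, a symmetric estimator is a function of one Bernoulli variable with mean $S$. Beta priors on $S$, together with Lemmas~\ref{l:limit} and~\ref{l:labels}, then show that every estimator \eqref{eq:T} is admissible on $\Delta^\infty$. We have not determined the admissible region at each fixed $n$, and we do not claim that our sample size thresholds are sharp. Also, the risk reduction guaranteed by our construction is very small, so the dominating estimators are not proposed for practical use.

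\appendix

\section{Preliminary results}

Throughout the appendix we write $T=T_n^{\sigma,\theta}$ and
\[
H=\sum_ip_i^2,\qquad N=\theta+2n,\qquad \kappa=(\theta+n)(\theta+n+1),\qquad P_J=\prod_{i\in J}p_i,
\]
where $J$ is a finite set of labels. The risk of a bounded estimator is continuous in $p$ for the $\ell^1$ norm, so weak inequalities between such risks extend from $\Dfin$ to $\Delta^\infty$. We therefore compute on $\Dfin$, where all sums and products over species are finite.

\subsection{Limits of Bayes estimators and removal of the labels}

The first lemma is the finite form of the argument of \citet{Bly51}; see also \citet{Bro81}.

\begin{lemma}\label{l:limit}
Suppose that the observation takes finitely many values. Let $\Pi_1,\Pi_2,\dots$ be priors under which every value has positive probability, and whose posterior means $T_t$ of $S$ converge pointwise to $T$. If $R(\cdot,T+h)\le R(\cdot,T)$, then $h=0$.
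\end{lemma}

\begin{proof}
Let $m_t$ be the marginal law of the observation under $\Pi_t$. Integrating the risk inequality gives
\[
\sum_x m_t(x)\big[h(x)^2+2h(x)\{T(x)-T_t(x)\}\big]\le0.
\]
For large $t$, every term with $h(x)\ne0$ is positive, so there is no such term.
\end{proof}

Averaging over the infinite permutation group may lose a strict improvement, so the reduction to symmetric estimators needs an argument.

\begin{lemma}\label{l:labels}
If $T$ is dominated on $\Dfin$ or on $\Delta^\infty$, then it is dominated on both by a symmetric estimator.
\end{lemma}

\begin{proof}
Let $T'$ dominate $T$. By truncation and sufficiency, we may assume that $T'$ is a $[0,1]$-valued function of the labelled counts. It differs from $T$ on some sample; let $I$ be the set of labels in that sample.

For large $L$, average $T'$ over the permutations of $\{1,\dots,L\}\setminus I$. By convexity, the average has risk at most that of $T$. On samples with labels in $\{1,\dots,L\}$, it depends only on $(n_i)_{i\in I}$ and on the multiset of the other positive counts. There are finitely many such patterns, so the averages converge along a subsequence to an estimator $T+h$ that depends only on the pattern. Samples with labels in $I$ are unaffected by the averaging. Hence $h\ne0$, and
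\begin{equation}\label{eq:hineq}
\E_p\big[h^2+2h(T-S)\big]\le0,\qquad p\in\Dfin.
\end{equation}

Choose a minimal set $J\subseteq I$, possibly empty, such that $h\neq0$ on some sample whose labels in $I$ are exactly $J$. Let $r=|J|$. On samples avoiding $I\setminus J$, the function $h$ depends on the $r$ counts in $J$ and on the multiset of the others, and it vanishes unless those $r$ counts are all positive. For each $r$-tuple $\mathbf i$ of distinct labels, let $h_{\mathbf i}$ be this same function, evaluated at the counts of $\mathbf i$ and at the multiset of all other positive counts. Any $p\in\Dfin$ can be relabelled so that $\mathbf i$ becomes $J$ and the rest of its support avoids $I$. Thus $h_{\mathbf i}$ satisfies \eqref{eq:hineq}.

On any sample, at most $n^r$ of the $h_{\mathbf i}$ are nonzero. So $\bar h=\sum_{\mathbf i}h_{\mathbf i}$ is a symmetric statistic with $\bar h^2\le n^r\sum_{\mathbf i}h_{\mathbf i}^2$. Summing \eqref{eq:hineq} over $\mathbf i$ and taking $\lambda=n^{-r}/2$, we get
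\[
R(p,T+\lambda\bar h)-R(p,T)\le-\frac\lambda2\,\E_p\sum_{\mathbf i}h_{\mathbf i}^2 .
\]
The right-hand side is negative for some $p\in\Dfin$.
\end{proof}

\subsection{A differential operator for the risk}

In the spirit of \citet{Bro71}, we reduce inadmissibility to a differential inequality. Let $D_i=p_i\,\partial/\partial p_i$, and define
\begin{equation}\label{eq:A}
\begin{split}
\A_0&=\sum_{i,l}\big(\ind_{[i=l]}-p_i-p_l+H\big)D_iD_l+\sum_i\big\{2n(p_i-H)+H-1\big\}D_i,\\
\A&=\A_0+N\{1-\sigma-(\theta+1)H\}.
\end{split}
\end{equation}
The derivatives treat the $p_i$ as free variables, and the result is evaluated on the simplex. For a monomial $p^\alpha$ of any degree $m$, substitution gives
\begin{equation}\label{eq:mono}
\A p^\alpha=p^\alpha\Big[\sum_i\alpha_i(\alpha_i-1)+2(n-m)\sum_i\alpha_ip_i-(\theta+m+1)(N-m)H+(1-\sigma)N\Big].
\end{equation}
In particular, if $|J|=j$, $m=j\ell$ and $p$ is supported in $J$, then rearranging \eqref{eq:mono} yields
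\begin{equation}\label{eq:key}
\A P_J^\ell=P_J^\ell\Big[-\ell(\theta+j\sigma)+(N-m)\Big\{1-\sigma-\frac{\theta+1}{j}-(\theta+m+1)\Big(H-\frac1j\Big)\Big\}\Big].
\end{equation}
The first term in the bracket decides the sign when $m$ is close to $N\approx2n$. However, the expectation of a statistic is a polynomial of degree at most $n$. This is why the approximation results of Section~\ref{sec:approx} are needed.

Given positive integers $j$ and $s$, put
\[
G=\sum_{|J|=j}P_J^s\le1.
\]
Let $\PP$ be the linear span of the sums $\sum p_{i_1}^{\alpha_1}\cdots p_{i_r}^{\alpha_r}$ over distinct labels $i_1,\dots,i_r$, where the exponents are positive integers with total at most $n$, and at least $j$ of them are at least $s$.

\begin{lemma}\label{l:crit}
Suppose that $f\in\PP$ satisfies $\A f\ge G/2$ on a subset of $\Dfin$. Then there are a symmetric estimator $T'$ and a number $c_n>0$ such that $R(p,T')\le R(p,T)-c_nG$ on that subset. Moreover, $T'=T$ unless at least $j$ species are each observed at least $s$ times.
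\end{lemma}

\begin{proof}
For a monomial $p^\alpha$ of degree $m\le n$, let
\[
h_\alpha=\frac{(n-m)!}{n!}\prod_i n_i(n_i-1)\cdots(n_i-\alpha_i+1).
\]
For any function $\psi$ of the counts, $\E_p[h_\alpha\psi]=p^\alpha\,\E[\psi(\alpha+n')]$, where $n'$ is multinomial with $n-m$ trials and probabilities $p$. By \eqref{eq:T},
\[
\kappa(S-T)=\sum_in_i(n_i-1)+(1-\sigma)N-\kappa H .
\]
Since $\kappa-(n-m)(n-m-1)=(\theta+m+1)(N-m)$, comparison with \eqref{eq:mono} gives $\kappa\,\E_p[h_\alpha(S-T)]=\A p^\alpha$.

Replace each monomial of $f$ by the corresponding $h_\alpha$. This gives a symmetric, hence bounded, statistic $h$ with
\[
R(p,T+\lambda h)-R(p,T)=-\frac{2\lambda}{\kappa}\A f+\lambda^2\E_p[h^2].
\]
The statistic $h$ vanishes unless $j$ species are each observed at least $s$ times, an event of probability at most $n^{js}G$. Hence $\E_p[h^2]\le n^{js}\max|h|^2\,G$, and it suffices to take $\lambda>0$ small.
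\end{proof}

\subsection{Polynomial approximation}\label{sec:approx}

For a function of $r$ variables, let $\|\cdot\|$ denote the largest absolute value of its partial derivatives of order $0$, $1$ and $2$ on $\{x\ge0,\ \sum_ix_i\le1\}$. Suppose that $\psi$ and $p^\alpha$ together involve at most $n$ coordinates, and that $p^\alpha$ has degree at most $n$. Then \eqref{eq:A} gives
\begin{equation}\label{eq:crude}
|\A(p^\alpha\psi)|\le Cn^4p^\alpha\|\psi\|,
\end{equation}
where $C$ depends only on a bound for $|\sigma|$ and $|\theta|$.

Let $\varphi_\nu(u)=e^{-u}u^\nu/\nu!$ be the Poisson probability function. The next lemma is a multivariate relative of the approximation of monomials by \citet{NR76}. Its mild dependence on the dimension $r$ is essential later.

\begin{lemma}\label{l:approx}
Let $\nu_1,\dots,\nu_r\ge0$ and $1\le d\le M$ be integers. There is a polynomial $Y$ of degree at most $d$ such that
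\[
\Big\|\prod_{i=1}^r\varphi_{\nu_i}(Mx_i)-Y(x)\Big\|\le C\,5^rM^2e^{-d^2/(128M)},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The function $\phi(z)=\varphi_\nu(Mz^2)$ is even and entire. For real $z$ and $t$,
\[
|\phi(z+\mathrm it)|=e^{2Mt^2}\varphi_\nu\big(M(z^2+t^2)\big).
\]
Since $\varphi_\nu\le1$ and $\int_0^\infty\varphi_\nu=1$, splitting the integral at $|z|=M^{-1/2}$ gives
\[
\int_{\mathbb R}\varphi_\nu\big(M(z^2+t^2)\big)\,\dd z\le3M^{-1/2}.
\]
Write $\phi(z)=\int\hat\phi(\xi)e^{\mathrm i\xi z}\,\dd\xi$, with $\hat\phi$ real and even. Shifting the contour by $-\mathrm i\xi/(4M)$ in the integral defining $\hat\phi$ gives
\[
|\hat\phi(\xi)|\le\frac{3}{2\pi\sqrt M}\,e^{-\xi^2/(8M)},
\]
which is at most three times the $N(0,4M)$ density. Therefore
\[
\prod_{i=1}^r\varphi_{\nu_i}(Mz_i^2)=\int_{\mathbb R^r}\cos(\xi\cdot z)\,\omega(\xi)\,\dd\xi,
\]
where $\omega$ is even in each coordinate and $|\omega|$ is at most $3^r$ times the density of a vector $Z\sim N(0,4MI_r)$.

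Restrict this integral to $|\xi|\le d/2$, and replace the cosine by its Taylor polynomial of degree $2d$. The result is even in each $z_i$, so it equals $Y(z_1^2,\dots,z_r^2)$ for a polynomial $Y$ of degree at most $d$. On the unit ball, each $z$-derivative of order at most four of the error is bounded by
\[
3^r\,\E\big[(1+|Z|^4)\ind_{[|Z|>d/2]}\big]+3^r\frac{(d/2)^{2d+2}}{(2d-2)!}.
\]
For the first term, use
\[
1+|Z|^4\le CM^2e^{|Z|^2/(32M)},\qquad \ind_{[|Z|>d/2]}\le e^{(|Z|^2-d^2/4)/(32M)},\qquad \E\big[e^{|Z|^2/(16M)}\big]=2^{r/2}.
\]
The second term is at most $3^rd^4(e/4)^{2d}\le C3^re^{-d/128}$. As $d\le M$, both terms obey the stated bound.

It remains to return to the variables $x_i=z_i^2$. If $\tilde\psi(z)=\psi(x)$, then
\[
\frac{\partial\psi}{\partial x_i}(x)=\frac12\int_0^1\frac{\partial^2\tilde\psi}{\partial z_i^2}(z_1,\dots,tz_i,\dots,z_r)\,\dd t.
\]
Applying this twice bounds the $x$-derivatives of order at most two by the $z$-derivatives of order at most four.
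\end{proof}

\begin{lemma}\label{l:prod}
Let $j$, $t$ and $n\ge9$ be positive integers with $n\le jt\le3n$. There is a symmetric polynomial $Y$ in $j$ variables, of degree at most $n/2$, such that
\[
\big\|(j^jx_1\cdots x_j)^t-Y\big\|\le n^{Cj}e^{-n/2000},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
With $M=jt$ and $x_0=1-x_1-\dots-x_j$, we have
\[
(j^jx_1\cdots x_j)^t=\varphi_t(t)^{-j}\varphi_0(Mx_0)\prod_{i=1}^j\varphi_t(Mx_i),
\]
and $\varphi_t(t)\ge1/(e\sqrt t)$ by Stirling's formula. Apply Lemma~\ref{l:approx} with $r=j+1$ and $d=\lfloor n/2\rfloor$. Then substitute for $x_0$ and average over the permutations of $x_1,\dots,x_j$.
\end{proof}

\section{Proofs of main results}

\subsection{Proof of Proposition~\ref{prop:finite}}

(i) The conditions $\theta+k\sigma=0$ and $\theta\ge-\sigma$ imply $\theta\ge0$. Apply Lemma~\ref{l:limit} to the labelled sample, with symmetric Dirichlet priors of total strength $\theta+1/t$.

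\medskip\noindent
(ii) All inequalities below hold for $n\ge C_Bk^2$, once $C_B$ is large enough. Take $j=k$ and $s=\lfloor n/(2k)\rfloor$, and let $y=k^kp_1\cdots p_k$. On $\Delta^{k-1}$ we have $y^s\ge G$ and $H\ge1/k$. Moreover,
\[
s|\theta+k\sigma|\le Bn,\qquad n\le N-ks\le3n,\qquad\theta+ks+1\ge\frac n4,\qquad\Big|1-\sigma-\frac{\theta+1}k\Big|\le3B.
\]
Hence \eqref{eq:key} gives
\[
-\A y^s\ge y^s\Big[\frac{n^2}4\Big(H-\frac1k\Big)-10Bn\Big].
\]
Let $\varsigma$ be the sign of $\theta+k\sigma$, and choose the integer $\ell$ with $0\le\varsigma(N-k\ell)<k$. Then $\ell\ge n/k$, and \eqref{eq:key} gives
\[
-\varsigma\A y^\ell\ge y^\ell(\ell/B-3Bk)\ge y^\ell.
\]

Put $t=\ell-s$, so that $n\le kt\le3n$, and let $Y$ approximate $y^t$ as in Lemma~\ref{l:prod}. The polynomial
\[
f=-y^s-\varsigma e^{n/4000}y^sY
\]
is the restriction to $k$ variables of an element of $\PP$. By \eqref{eq:crude}, replacing $Y$ with $y^t$ changes $\A f$ by at most $Cn^{Ck+4}e^{-n/4000}y^s\le y^s$. Therefore
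\begin{equation}\label{eq:finitefinal}
\A f\ge y^s\Big[\frac{n^2}4\Big(H-\frac1k\Big)-10Bn+e^{n/4000}y^t-1\Big].
\end{equation}
If $H-1/k\ge44B/n$, the bracket is at least one. Otherwise,
\[
\sum_{i=1}^k(kp_i-1)^2=k^2\Big(H-\frac1k\Big)\le\frac{44Bk^2}n\le\frac14.
\]
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\log y\ge-44Bk^2/n$, and so $y^t\ge e^{-132Bk}$. The bracket in \eqref{eq:finitefinal} is again at least one. Thus $\A f\ge G$ on $\Delta^{k-1}$, and Lemma~\ref{l:crit} applies. \qed

\subsection{Additional lemmas}

We now fix $\sigma<0$, $\theta$, and $j\ge2$ with $\theta+j\sigma<0$, and set
\[
K=60j,\quad M=Kn,\quad s=\lceil n^{2/3}\rceil,\quad\varepsilon=\frac1{6000K},\quad a=\exp\Big(\frac{\varepsilon}{2jK}\Big),\quad\eta=\frac{\varepsilon}{3jK}.
\]
Note that $1<a<2$ and $a^{2jM}=e^{\varepsilon n}$. All statements are for large $n$. The positive constants $c,C$ and the symbols $O(\cdot)$, $o(\cdot)$ depend only on $\sigma,\theta,j$, and are uniform in $p\in\Dfin$. The functions we construct are symmetric, so we assume $p_1\ge p_2\ge\cdots$. Let
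\[
U=\{p:\ jp_j\ge e^{-\varepsilon/3}\},
\]
a neighbourhood of the uniform distribution on $j$ species.

We solve the inequality of Lemma~\ref{l:crit} with a sum of three functions. The first works where the $j$ largest frequencies are not close to each other, and the second works on $U$. The third covers the remaining populations, including those made of very many rare species.

\begin{lemma}\label{l:f1}
There is $f_1\in\PP$ such that $|\A f_1|\le e^{o(n)}G$ everywhere, and $\A f_1\ge G$ whenever $p_1-p_j\ge\eta$.
\end{lemma}

\begin{proof}
Let $V=\sum_ip_i(p_i-H)^2$. Suppose that $p_1-p_j\ge\eta$ and $V\le\eta^3/4$. Then $|p_1-H|\le\eta/2$, so $H-p_i\ge\eta/2$ for $i\ge j$. It follows that $\sum_{i\ge j}p_i\le4V/\eta^2$, and hence $H\ge(1-4V/\eta^2)^2/(j-1)$. In particular, $H\ge1/(j-1/2)$ when $V$ is small enough. Consequently there is a positive integer $L$, not depending on $n$, such that
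\begin{equation}\label{eq:L}
1-jH-LV\le-\frac1{2j}\qquad\text{whenever }p_1-p_j\ge\eta.
\end{equation}

Let $\psi(H)=(2-H)^{Ls}$ and $f_1=-G\psi(H)$, which belongs to $\PP$. Put $\nabla_i=D_i-p_i\sum_lD_l$. From \eqref{eq:A},
\begin{gather*}
\A(uv)=v\A u+u\A_0v+2\sum_i(\nabla_iu)(\nabla_iv),\qquad \A_0\psi(H)=\psi'\A_0H+\psi''\sum_i(\nabla_iH)^2,\\
\nabla_iH=2p_i(p_i-H),\qquad \A_0H=4(n-2)V+2H(1-H).
\end{gather*}
Since $-Ls\le\psi'/\psi\le-Ls/2$ and $|\psi''/\psi|\le L^2s^2$, we have $\A_0\psi\le\{-2nLsV+O(s^2)\}\psi$. For $u=P_J^s$ and $v=\psi(H)$, the cross term is $O(s^2)uv$, because $\sum_i|\nabla_iu|\le2jsu$. Using \eqref{eq:mono} for $\A u$, we obtain
\[
\A(P_J^s\psi)\le P_J^s\psi\,\big[2ns(1-jH-LV)+O(n+s^2)\big].
\]
As $n+s^2=o(ns)$ and $\psi\ge1$, summing over $J$ and using \eqref{eq:L} gives the second claim. The same identities give $|\A(P_J^s\psi)|\le Cns\,2^{Ls}P_J^s$, and hence the first.
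\end{proof}

\begin{lemma}\label{l:f2}
There is $f_2\in\PP$ such that $\A f_2\ge e^{-\varepsilon n}\ind_U-e^{-6\varepsilon n}G$ everywhere.
\end{lemma}

\begin{proof}
Let $\ell=\lceil N/j\rceil$ and $m=j\ell$, so that $0\le m-N<j$. For $|J|=j$, put $z=\sum_{i\in J}p_i$. Since $H\ge z^2/j$, equation \eqref{eq:mono} gives
\[
\A P_J^\ell\ge P_J^\ell\big[m(\ell-1)-2(m-n)\ell z+(\theta+m+1)(m-N)z^2/j+(1-\sigma)N\big].
\]
The bracket decreases in $z\in[0,1]$, because the coefficient of $z$ is negative and of order $n^2$, while that of $z^2$ is $O(n)$. By \eqref{eq:key}, its value at $z=1$ is $-\ell(\theta+j\sigma)+O(1)\ge1$.

Hence $F_2=\sum_{|J|=j}(j^jP_J)^\ell$ satisfies $\A F_2\ge F_2\ge0$. On $U$, we have $F_2\ge(jp_j)^m\ge e^{-\varepsilon n}$. Take $Y$ from Lemma~\ref{l:prod} with $t=\ell-s$, and set
\[
f_2=\sum_{|J|=j}(j^jP_J)^s\,Y\big((p_i)_{i\in J}\big)\in\PP.
\]
By \eqref{eq:crude}, $|\A(F_2-f_2)|\le e^{-n/2000+o(n)}G\le e^{-6\varepsilon n}G$.
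\end{proof}

For the third function, put $u_i=Mp_i$ and $\chi_\ell=\sum_{\nu<\ell}\varphi_\nu$. For a finite set $I$ of labels, define
\[
w(I,\ell)=a^{j\ell}\prod_{i\in I}\varphi_\ell(u_i)\prod_{i\notin I}\chi_\ell(u_i),
\qquad\text{and let}\qquad F=\sum_{\ell=s}^{2M}\sum_{|J|=j}w(J,\ell).
\]
Consider independent Poisson counts with means $u_i$. Up to the factor $a^{j\ell}$, the weight $w(I,\ell)$ is the probability that the largest count equals $\ell$ and is attained exactly on $I$. These events are disjoint, so $0\le F\le e^{\varepsilon n}$.

\begin{lemma}\label{l:F}
The function $F$ has the following properties.
\begin{itemize}
\item[(i)] $|\A F|\le Cn^2e^{\varepsilon n}$ everywhere.
\item[(ii)] $\A F\ge F-e^{-n/2}G$ outside $U$.
\item[(iii)] $F\ge e^{-\varepsilon n}G$ whenever $p_1-p_j\le\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Throughout the proof, $|J|=j$ and $s\le\ell\le2M$. For a pair $(J,\ell)$, let $\bar p$ and $g$ be the arithmetic and geometric means of $(p_i)_{i\in J}$, and put
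\[
b=\ell/M,\qquad \delta=j(b-\bar p).
\]
Call the pair \emph{regular} if
\[
b\ge\sqrt a\,g,\qquad p_i\le b\ \text{ for all }i\notin J,\qquad\delta\ge-1/2.
\]

\medskip\noindent
\emph{Step 1: larger ties and irregular pairs are negligible.} We claim that
\begin{equation}\label{eq:negl}
\sum_\ell\sum_{|I|>j}w(I,\ell)\le e^{-cs}F,\qquad\sum_{(J,\ell)\text{ irregular}}w(J,\ell)\le e^{-cs}F+e^{-n}G.
\end{equation}

Suppose first that $b<\sqrt a\,g$, and let $\ell'=\lfloor a^{1/4}\ell\rfloor$. Then $\ell'-\ell\ge cs$ and $\ell'\le a^{3/4}Mg\le2M$. Passing from $\ell$ to $\ell'$ multiplies $a^{j\ell}\prod_{i\in J}\varphi_\ell(u_i)$ by
\[
\prod_{\nu=\ell+1}^{\ell'}\Big(\frac{aMg}{\nu}\Big)^j\ge a^{(\ell'-\ell)/4}.
\]
Since also $\varphi_\ell+\chi_\ell\le\chi_{\ell'}$, we obtain
\begin{equation}\label{eq:raise}
\sum_{I\supseteq J}w(I,\ell)\le e^{-cs}w(J,\ell').
\end{equation}
The map $\ell\mapsto\ell'$ is injective, so the right-hand sides add up to at most $e^{-cs}F$.

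Now assign to each $I$ with $|I|>j$ a set $J$ of its $j$ most frequent species. If $b<\sqrt a\,g$ for this $J$, then $w(I,\ell)$ is covered by \eqref{eq:raise}. Otherwise each $i\in I\setminus J$ has $u_i\le Mg\le\ell/\sqrt a$. With $\nu=\lceil a^{-1/4}\ell\rceil<\ell$, this gives
\[
\varphi_\ell(u_i)\le u_i\,a^{-(\ell-\nu-1)/4}\varphi_\nu(u_i)\le e^{-cs}u_i\,\chi_\ell(u_i).
\]
As $\sum_iu_i=M$, the weights of all such $I$ assigned to $J$ add up to at most $\{\exp(Me^{-cs})-1\}\,w(J,\ell)$. Powers of $n$ can be absorbed by decreasing $c$, so the first bound in \eqref{eq:negl} follows.

For the second bound, pairs with $b<\sqrt a\,g$ are covered by \eqref{eq:raise}. If $p_i>b$ for some $i\notin J$, then $\chi_\ell(u_i)\le\ell\varphi_\ell(u_i)$, so $w(J,\ell)\le\ell\,w(J\cup\{i\},\ell)$. Each set $J\cup\{i\}$ arises at most $j+1$ times, so these pairs are covered by the first bound. Finally, suppose that $\delta<-1/2$. The total Poisson count on $J$ has mean $Mj\bar p\le M$, which exceeds $j\ell$ by more than $M/2$. By Chernoff's bound, it is at most $j\ell$ with probability at most $e^{-M/8}$. Since $\varphi_\ell(u)\le u^s\varphi_{\ell-s}(u)$, we get
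\[
w(J,\ell)\le e^{\varepsilon n}M^{js}e^{-M/8}P_J^s.
\]
These terms add up to at most $e^{-n}G$, and \eqref{eq:negl} is proved.

\medskip\noindent
\emph{Step 2: action of the operator.} Let $d_i=b-p_i$ for $i\in J$ and $d_i=0$ otherwise, so that $\sum_id_i=\delta$. The function $\Phi=\prod_{i\in J}\varphi_\ell(u_i)$ satisfies
\[
D_i\Phi=Md_i\Phi,\qquad D_iD_l\Phi=\big(M^2d_id_l-\ind_{[i=l\in J]}Mp_i\big)\Phi.
\]
Hence $\A\Phi=Q(J,\ell)\Phi$, where
\begin{gather}
Q(J,\ell)=nM\Psi+N\{1-\sigma-(\theta+1)H\}-M\Big[\sum_{i\in J}p_i(1-2p_i+H)+\delta(1-H)\Big],\label{eq:Q}\\
\Psi=K\sum_i(d_i-\delta p_i)^2+2\sum_{i\in J}d_i(p_i-H).\notag
\end{gather}
In particular, $|Q|\le Cn^2$. The other factors of $w(J,\ell)$ satisfy
\[
D_i\chi_\ell(u_i)=-\ell\varphi_\ell(u_i),\qquad D_i^2\chi_\ell(u_i)=-\ell(\ell-u_i)\varphi_\ell(u_i).
\]
So each term of $\A w(J,\ell)$ in which one of these factors is differentiated is $O(n^2)w(I,\ell)$, for a set $I\supset J$ with $j+1$ or $j+2$ elements. Each $I$ arises in a bounded number of ways. By \eqref{eq:negl},
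\begin{equation}\label{eq:AF}
\A F=\sum_{J,\ell}Q(J,\ell)w(J,\ell)+O(n^2e^{-cs})F.
\end{equation}
This proves (i).

\medskip\noindent
\emph{Step 3: $\Psi$ is nonnegative for regular pairs.} Let
\[
W=\sum_{i\in J}(p_i-\bar p)^2,\qquad\rho=1-j\bar p,\qquad H'=\sum_{i\notin J}p_i^2,
\]
so that $H=W+j\bar p^2+H'$. Direct calculation gives
\[
\sum_{i\in J}(d_i-\delta p_i)^2=(1+\delta)^2W+\frac{\delta^2\rho^2}j,\qquad\sum_{i\in J}d_i(p_i-H)=-(1+\delta)W+\delta(\bar p\rho-H').
\]
For a regular pair we have $-1/2\le\delta\le2j$. As $K=60j$,
\[
\Psi\ge(11j-2)W+60\,\delta^2\rho^2+2\delta(\bar p\rho-H').
\]
We bound the last term in two cases.

Suppose that $\delta<0$. We have $\bar p(\bar p-g)\le4W$. Indeed, this is clear if $W\ge\bar p^2/4$. Otherwise, the inequality $\log(1+x)\ge x-x^2$, applied to $x=p_i/\bar p-1$, gives $g/\bar p\ge1-W/(j\bar p^2)$. Since $b\ge g$, it follows that
\[
2\delta(\bar p\rho-H')\ge2\delta\bar p\ge-2j\bar p(\bar p-g)\ge-8jW.
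\]

Suppose that $\delta\ge0$. By regularity, $H'\le\rho\min(b,\rho)$. If $\rho\le\bar p$, the last term is nonnegative. Otherwise $\rho>1/(j+1)$, and
\[
2\delta(\bar p\rho-H')\ge-\frac{2\delta^2\rho}j\ge-3\delta^2\rho^2.
\]
In both cases,
\begin{equation}\label{eq:Psi}
\Psi\ge W+\delta^2\rho^2.
\end{equation}

\medskip\noindent
\emph{Step 4: proof of (ii).} For a regular pair, $H\le\max_ip_i\le j(b+\bar p)$. So \eqref{eq:Q} gives
\[
Q=nM\Psi+2(1-\sigma)n+O\big(1+n(b+\bar p)\big).
\]
By \eqref{eq:Psi}, there is a constant $\gamma>0$ such that $Q\ge n$ whenever $b+\bar p\le\gamma$.

Among regular pairs with $b+\bar p\ge\gamma$ and $p\notin U$, the quantity $W+\delta^2\rho^2$ is bounded away from zero, uniformly in $n$. Indeed, suppose that it tends to zero along a sequence. Then $g-\bar p\to0$, so
\[
b-\bar p\ge\max\big\{(\sqrt a-1)\bar p-o(1),\ \gamma-2\bar p\big\}
\]
stays away from zero. Hence $\rho\to0$ and $p_i\to1/j$ for all $i\in J$, which contradicts $p\notin U$. For these pairs, therefore, $Q\ge cn^2-O(n)\ge n$.

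Thus $Q\ge n$ for every regular pair when $p\notin U$. By \eqref{eq:negl} and \eqref{eq:AF},
\[
\A F\ge nF-Cn^2\big(e^{-cs}F+e^{-n}G\big)\ge F-e^{-n/2}G.
\]

\medskip\noindent
\emph{Step 5: proof of (iii).} Let $p_1-p_j\le\eta$ and $\ell=s+\lfloor u_j\rfloor$. For $i\ge j$, Chebyshev's inequality gives $1-\chi_\ell(u_i)\le u_i/(s-1)^2$. Since $M=o(s^2)$, we have $\prod_{i\ge j}\chi_\ell(u_i)\ge1/2$.

If $u_j\ge1$, then for $i\le j$
\[
\varphi_\ell(u_i)\ge e^{-M\eta}\varphi_\ell(u_j)\ge e^{-M\eta}\ell^{-s}\varphi_{\lfloor u_j\rfloor}(u_j)\ge e^{-M\eta-o(n)}.
\]
The single term with $J=\{1,\dots,j\}$ gives $F\ge e^{-jM\eta-o(n)}$, and $G\le1$.

If $u_j<1$, then $\ell=s$ and $u_1\le M\eta+1$. For all $i$ we have $\varphi_s(u_i)\ge p_i^se^{-u_1}$ and $\chi_s(u_i)\ge e^{-u_1}$. Using the latter for $i<j$ only, we get $w(J,s)\ge\frac12e^{-2ju_1}P_J^s$ for every $J$.

In both cases $F\ge e^{-2jM\eta-o(n)}G$. Since $2jM\eta=2\varepsilon n/3$, this proves (iii).
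\end{proof}

The function $F$ depends on an unbounded number of frequencies. The last lemma shows that it can still be replaced by a polynomial of degree at most $n$.

\begin{lemma}\label{l:f3}
There is $f_3\in\PP$ such that $|\A(F-f_3)|\le e^{-5\varepsilon n}G$ everywhere.
\end{lemma}

\begin{proof}
Let $\tau_\ell=1-\chi_\ell$. Expanding the products gives
\begin{equation}\label{eq:expand}
F=\sum_{\ell=s}^{2M}a^{j\ell}\sum_{|J|=j}\ \sum_{I\cap J=\emptyset}(-1)^{|I|}\prod_{i\in J}\varphi_\ell(u_i)\prod_{i\in I}\tau_\ell(u_i).
\end{equation}
Write $r=|I|$ and $r_0=\lfloor n/\log n\rfloor$.

We first discard the terms with $r>r_0$. By the derivative formulas in Step 2 above, and since $\varphi_\ell\le\tau_\ell$, applying $\A$ multiplies the absolute value of a term by at most $Cn^2(r+j)^2$. We have $\sum_J\prod_{i\in J}\varphi_\ell(u_i)\le M^{js}G$. Markov's inequality gives $\sum_i\tau_\ell(u_i)\le M/s$, so
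\[
\sum_{|I|=r}\prod_{i\in I}\tau_\ell(u_i)\le\frac{(M/s)^r}{r!}\le\Big(\frac{eM}{sr}\Big)^r\le n^{-3r/5},\qquad r>r_0.
\]
The discarded terms therefore contribute at most $e^{\varepsilon n-3n/5+o(n)}G$ to $\A F$ in absolute value.

For $r\le r_0$, use the identities
\[
\varphi_\ell(u)=\frac{(\ell-s)!}{\ell!}u^s\varphi_{\ell-s}(u),\qquad\tau_\ell(u)=u\int_0^1\varphi_{\ell-1}(tu)\,\dd t.
\]
They show that the product over $J\cup I$ in \eqref{eq:expand} equals $M^{js+r}P_J^sP_I\,\psi$, where $\psi$ is a constant in $[0,1]$ times an average of products of $j+r$ Poisson probabilities with arguments $Mt_ip_i$, $0\le t_i\le1$. Neither these rescalings nor averaging increase $\|\cdot\|$. By Lemma~\ref{l:approx} with $d=\lfloor n/2\rfloor$, there is a polynomial $Y_{\ell,r}$ of degree at most $n/2$ with
\[
\|\psi-Y_{\ell,r}\|\le C5^{r}M^2e^{-n/(600K)}=C5^rM^2e^{-10\varepsilon n}.
\]
We may take $Y_{\ell,r}$ symmetric within the variables of $J$ and within those of $I$. Let $f_3$ be the sum of the retained terms, with $\psi$ replaced by $Y_{\ell,r}$. Its degree is at most $js+r_0+n/2\le n$, so $f_3\in\PP$.

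Finally, $\sum_{|I|=r}P_I\le1/r!$, and
\[
\sum_{r\le r_0}\frac{(5M)^r}{r!}\le\Big(\frac{5eM}{r_0}\Big)^{r_0}=e^{o(n)},\qquad M^{js}=e^{o(n)}.
\]
By \eqref{eq:crude}, the replacement changes $\A F$ by at most $e^{\varepsilon n-10\varepsilon n+o(n)}G$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:infinite}}

(i) By Lemma~\ref{l:labels}, it suffices to exclude symmetric estimators that dominate $T$ on $\Delta^\infty$. For these, the observation is a partition of the integer $n$. Since $\sigma\ge0$, there are pairs $(\sigma_t,\theta_t)\to(\sigma,\theta)$ with $0\le\sigma_t<1$ and $\theta_t>-\sigma_t$. The corresponding PD priors give positive probability to every partition, and their posterior means $T_n^{\sigma_t,\theta_t}$ converge to $T$. Lemma~\ref{l:limit} gives the result.

\medskip\noindent
(ii) Let
\[
f=f_1+e^{5\varepsilon n}f_2+e^{2\varepsilon n}f_3\in\PP.
\]
By Lemmas~\ref{l:f2} and~\ref{l:f3},
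\[
\A f\ge\A f_1+e^{4\varepsilon n}\ind_U+e^{2\varepsilon n}\A F-2e^{-\varepsilon n}G.
\]
We apply Lemmas~\ref{l:f1} and~\ref{l:F} in three cases.
\begin{itemize}
\item If $p\in U$, then $\A f\ge e^{4\varepsilon n}-Cn^2e^{3\varepsilon n}-e^{o(n)}\ge1\ge G$.
\item If $p\notin U$ and $p_1-p_j\le\eta$, then $\A f\ge(e^{\varepsilon n}-e^{o(n)})G\ge G$.
\item If $p\notin U$ and $p_1-p_j\ge\eta$, then $\A f\ge(1-e^{2\varepsilon n-n/2}-2e^{-\varepsilon n})G\ge G/2$.
\end{itemize}
Hence $\A f\ge G/2$ on $\Dfin$ for all large $n$. Lemma~\ref{l:crit} provides a symmetric estimator $T'$ with $R(p,T')\le R(p,T)-c_nG$ on $\Dfin$, and by continuity on $\Delta^\infty$. It equals $T$ unless at least $j$ species are each observed at least $s$ times. Since $G>0$ whenever $p$ has at least $j$ species, the proof is complete. \qed

\end{document}
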